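\documentclass{article}
\usepackage{amsmath, amssymb, amsthm, bbm}
\usepackage[a4paper, total={6.25in, 9.0in}]{geometry}
\usepackage[authoryear]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\AGC}{\operatorname{AGC}}
\newcommand{\AKC}{\operatorname{AKC}}
\newcommand{\AUC}{\operatorname{AUC}}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
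\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{scenario}[theorem]{Scenario}

\begin{document}

\title{Monotone Association from Dependent Data: \\ Exact Thresholds for the Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asymmetric grade correlation ($\AGC$) and asymmetric Kendall correlation ($\AKC$) connect the area under the ROC curve with Spearman's Rho and Kendall's Tau. \citet{WEG} proved central limit theorems for these coefficients when the data are independent draws from a fixed law. We extend their theorems to general dependent data, without assuming stationarity, mixing, or continuity, and to outcomes that become arbitrarily imbalanced. The only input is a bound $\eps$ on the mean squared error of weighted two-way contingency tables. We show that the mean distance of the empirical coefficient from its linear approximation is at most an absolute constant times $\eps \log(1/\eps)$ for $\AGC$, and $\eps \log^2(1/\eps)$ for $\AKC$. Both orders are attained.

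Consequently, a regular rate $\eps_n$ guarantees that the root-$n$ limit law passes from the linear term to the coefficient if, and only if, $\eps_n = o(n^{-1/2}/\log n)$ for $\AGC$, and $\eps_n = o(n^{-1/2}/\log^2 n)$ for $\AKC$. In particular, there is a stationary ergodic sequence for which Spearman's Rho has its usual normal limit and Kendall's Tau does not, although their influence functions are proportional. Applications include tests of DeLong type for rare outcomes in clustered samples, $\rho$-mixing series with no mixing rate, and series with long memory.

\medskip
\textit{Keywords}: area under the curve, asymptotic linearity, DeLong test, grade correlation, Kendall's Tau, long memory, rare events, Spearman's Rho
\end{abstract}

\section{Introduction} \label{sec:introduction}

The large sample theory of rank correlation goes back to \citet{Hoeffding}. It was recently joined with the theory of the area under the ROC curve ($\AUC$) by \citet{WEG}. For a covariate $X$ and a nonconstant outcome $Y$, with mid distribution functions $\bar F$ and $\bar G$, they study
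\begin{align*}
\AGC = \frac{\cov(\bar F(X), \bar G(Y))}{\var(\bar G(Y))} \qquad \text{and} \qquad
\AKC = \frac{\E \left( \sgn(X - X') \sgn(Y - Y') \right)}{\Pr(Y \neq Y')},
\end{align*}
where $(X',Y')$ is an independent copy of $(X,Y)$. Both coefficients lie in $[-1,1]$ and equal $2\AUC - 1$ for a dichotomous outcome. For continuous variables they are Spearman's Rho and Kendall's Tau. After rescaling to $[0,1]$ they become the coefficient of monotone association and the C index, to which everything below applies as well.

The main inferential result of \citet[Theorems 3.5, 3.6, 3.8, and 3.9]{WEG} is the joint asymptotic normality of the plug-in coefficients of several predictors, which leads to tests of the type introduced by \citet{DeLong}. It is stated for independent observations from a fixed law; see also \citet{Chetverikov} for the related rank-rank regression slope. However, data for forecast evaluation are often serially dependent, clustered, or seasonal, and the events of interest may be rare.

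Existing extensions treat one dependence structure at a time. \citet{Pohle} cover stationary, weakly dependent series with ties, and \citet{WEG} point out that these results carry over to their coefficients. \citet{Dehling} study Kendall's Tau under near epoch dependence. Strong mixing coefficients of order $k^{-a}$ with $a > 1$ are allowed by \citet{Kojadinovic} for Spearman's Rho with continuous margins, and by \citet{Kroll} for Kendall's Tau with ties. \citet{Dedecker} consider the Mann--Whitney statistic for dependent sequences. For $U$-statistics there are results under $\rho$-mixing with $\sum_k \rho(2^k) < \infty$ \citep{Beutner}, for univariate Gaussian series with long memory \citep{LevyLeduc}, and for clustered data \citep{Tsyawo}.

We ask how much dependence the linear approximation behind these results can bear. The answer involves a single number, the \textit{table error}. For a continuous outcome, it is the largest mean squared error of the vector of relative frequencies in a two-way contingency table with fixed cut points. For a general outcome, observations away from the modal value receive extra weight. The table error depends only on the laws of pairs of observations, and it is of order $1/n$ under independence.

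Let $\kappa = 1$ for $\AGC$ and $\kappa = 2$ for $\AKC$. Our main result, Theorem \ref{thm:main}, states that if the table error is at most $\eps$, then the mean error of the linear approximation is at most
\begin{align*}
C \, \eps \log^\kappa (1/\eps),
\end{align*}
where $C$ is an absolute constant, and that this order is exact. Theorem \ref{thm:threshold} shows that the resulting threshold for the central limit theorem, $n^{-1/2} \log^{-\kappa} n$, is exact even among stationary ergodic sequences.

Several ingredients are classical. We decompose the sign kernel dyadically, as in the Rademacher--Menshov inequality. The single logarithm is that of triangular truncation \citep{Kwapien}, and its square arises for planar quadrants in \citet{Matousek}. Conjugate trigonometric sums, which drive our lower bounds, already serve as counterexamples in \citet{Young}. Differentiating statistical functionals in variation norms, in place of the supremum norm, is an idea of \citet{Dudley}. Our contribution is an expansion in terms of squared table errors that is uniform over all bivariate laws, together with the matching counterexamples.

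Section \ref{sec:population} gives the expansion at the population level. Section \ref{sec:sample} contains the limit theorems, their converse, and the tests. Section \ref{sec:designs} treats specific sampling designs, and Section \ref{sec:discussion} concludes. All proofs are in the appendices. Throughout, $C$ denotes an absolute constant whose value may change from line to line.

\section{Linear approximation of the coefficients: Population setting} \label{sec:population}

We begin by comparing the value of a coefficient under two arbitrary probability measures $P$ and $Q$ on the plane. Later, $P$ will be the target law and $Q$ the empirical law.

\subsection{Influence functions} \label{sec:influence}

Write $z = (x,y)$. For a finite signed measure $\mu$ on $\real^2$, let $\mu\{y\} = \mu(\real \times \{y\})$ and
\begin{align*}
a_\mu(x) = \int \sgn(x - x') \dd\mu(z'), \qquad b_\mu(y) = \int \sgn(y - y') \dd\mu(z').
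\end{align*}
Thus $a_P = 2 \bar F - 1$ and $b_P = 2 \bar G - 1$. We let $\theta$ stand for either coefficient. For $\theta = \AGC$, put $r = 3$, $\kappa = 1$, and
\begin{align*}
k_P(z) = a_P(x) \, b_P(y) + \int \sgn(x' - x) \, b_P(y') \dd P(z') + \int a_P(x') \sgn(y' - y) \dd P(z').
\end{align*}
For $\theta = \AKC$, put $r = 2$, $\kappa = 2$, and
\begin{align*}
k_P(z) = \int \sgn(x - x') \sgn(y - y') \dd P(z').
\end{align*}
In both cases let $d_P(y) = 1 - P\{y\}^{r-1}$. Then
\begin{align*}
\theta(P) = \frac{N(P)}{D(P)}, \qquad N(P) = \int k_P \dd P, \qquad D(P) = \int d_P \dd P = 1 - \sum_y P\{y\}^r,
\end{align*}
and $|\theta(P)| \leq 1$ \citep[Section 2, in particular Theorems 2.2 and 2.8]{WEG}. The influence function
\begin{align} \label{eq:psi}
\psi_P(z) = \frac{r}{D(P)} \left( k_P(z) - \theta(P) \, d_P(y) \right)
\end{align}
has mean zero under $P$, and its variance is the asymptotic variance found by \citet{WEG}. If the outcome is constant under $P$, then $N(P) = D(P) = 0$, and we set $\theta(P) = 0$ and $\psi_P = 0$. The object of study is the remainder
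\begin{align*}
R(Q,P) = \theta(Q) - \theta(P) - \int \psi_P \dd Q.
\end{align*}

\subsection{Contingency tables control the remainder} \label{sec:expansion}

From now on the outcome is nonconstant under $P$. Let $y_0$ maximize $P\{y\}$, and define
\begin{align} \label{eq:w}
q = P(Y \neq y_0) \in (0,1], \qquad w(y) = \one\{y = y_0\} + \frac{1}{q} \, \one\{y \neq y_0\}.
\end{align}
For a continuous outcome $q = 1$ and $w = 1$. For a dichotomous outcome $q$ is the probability of the minority class.

A \textit{grid} is the product of two finite partitions of $\real$ into intervals, where single points count as intervals. For a probability law $\pi$ on grids, let
\begin{align*}
\| \mu \|_\pi^2 = \int \sum_{A \in \cG} \mu(A)^2 \dd\pi(\cG).
\end{align*}
We write $f\mu$ for the measure with density $f$ with respect to $\mu$.

\begin{theorem} \label{thm:expansion}
For every $P$ and every integer $L \geq 1$ there is a law $\pi$ on grids such that, for all probability measures $Q$,
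\begin{align*}
|R(Q,P)| \leq C L^\kappa \left( \| w (Q - P) \|_\pi^2 + 2^{-L} \right).
\end{align*}
\end{theorem}

Two features matter for what follows. The law $\pi$ does not depend on $Q$, so the right-hand side can be averaged over a random $Q$ without a maximal inequality. Moreover, the constant does not deteriorate as $q$, and with it the denominator $D(P)$, tends to zero.

For variance estimation we also need the stability of the influence function. Let $M = M(Q,P)$ be the supremum of $|\int_B w \dd(Q - P)|$ over all rectangles $B$, that is, all products of two intervals.

\begin{proposition} \label{prop:stability}
The following hold.
\begin{itemize}
\item[(a)] $|\psi_P| \leq C w$.
\item[(b)] If $M \leq 1/C$, then $|\psi_Q - \psi_P| \leq C M w$.
\item[(c)] For every $P$ and $L$ there is a law $\pi$ such that $M^2 \leq C L^4 ( \| w(Q - P) \|_\pi^2 + 2^{-L} )$ for all $Q$.
\end{itemize}
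\end{proposition}

\subsection{Which coefficient is closer to linear?} \label{sec:closer}

The exponent $\kappa$ in Theorem \ref{thm:expansion} differs between the coefficients. The next construction shows that the difference is real.

\begin{example} \label{ex:waves}
Let $P$ be uniform on the unit square, so that $\theta(P) = 0$ and $\psi_P(z) = r (2x - 1)(2y - 1)$ on the square. For an integer $K \geq 1$, let
\begin{align*}
u_s(x) = \sum_{k=1}^K \cos (4\pi k (x + s)), \qquad v_s(x) = \sum_{k=1}^K \sin (4\pi k (x + s)).
\end{align*}
For $\omega = (s,t) \in [0,1]^2$, define $f = f_{K,\omega}$ on $[0,\frac12)^2$ by
\begin{align*}
f(x,y) = \begin{cases} u_s(x) + v_s(x) \sgn(y - \frac14) & \text{for } \AGC, \\ u_s(x) \, u_t(y) + v_s(x) \, v_t(y) & \text{for } \AKC. \end{cases}
\end{align*}
Extend $f$ to $(\frac12,1]^2$ by $f(1-x,1-y) = -f(x,y)$, and let $f = 0$ elsewhere. Then $|f| \leq 2K^2$, and $(1 + cf) P$ is a probability measure whenever $0 \leq 2cK^2 \leq 1$.
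\end{example}

\begin{proposition} \label{prop:waves}
In Example \ref{ex:waves}, let $H_K = \sum_{k=1}^K 1/k$.
\begin{itemize}
\item[(a)] For every $\omega$ we have $\theta((1 + cf)P) = \gamma \, c^2 H_K^\kappa$, where $\gamma = 3/(64\pi)$ for $\AGC$ and $\gamma = 1/(16\pi^2)$ for $\AKC$.
\item[(b)] If $\omega$ is uniformly distributed, then $\E f(z) = 0$ for all $z$, and $\E ( \int g f \dd P )^2 \leq \int g^2 \dd P$ for all $g \in L^2(P)$.
\end{itemize}
\end{proposition}

Thus additional frequencies leave the bound on the mean squared error of any fixed table unchanged, while all of them push the coefficient in the same direction.

\section{Limit theory and tests under general dependence} \label{sec:sample}

\subsection{The table error} \label{sec:table}

For a random probability measure $Q$ and a deterministic law $P$, with $w$ as at \eqref{eq:w}, the \textit{table error} is
\begin{align*}
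\cE(Q,P) = \sup_{\cG} \, \E \sum_{A \in \cG} \left( \int_A w \dd(Q - P) \right)^2,
\end{align*}
where the supremum is over deterministic grids.

Usually $Q$ is the empirical law $P_n$ of observations $Z_1, \ldots, Z_n$, and $P$ is the average of their marginal laws. In that case, let $\Gamma_n$ be the matrix whose $(i,j)$ entry is the maximal correlation between $Z_i$ and $Z_j$, with ones on the diagonal, and let $\|\Gamma_n\|$ be its spectral norm. Then $\var (\sum_i g(Z_i)) \leq n \|\Gamma_n\| \int g^2 \dd P$ for all $g \in L^2(P)$. Taking $g = w \one_A$, summing over the cells, and using $\int w^2 \dd P \leq 2/q$, we obtain
\begin{align} \label{eq:maxcor}
\cE(P_n,P) \leq \frac{2 \, \|\Gamma_n\|}{nq}.
\end{align}
In particular, the table error is at most $2/(nq)$ for pairwise independent observations.

\begin{scenario} \label{sce:general}
For each $n$, let $P$ be a law of $(X^{(1)}, \ldots, X^{(m)}, Y)$ with nonconstant $Y$, which may depend on $n$, and let $P_n$ be any random probability measure on $\real^{m+1}$. Denote their $(X^{(k)},Y)$ margins by $P^{(k)}$ and $P_n^{(k)}$. Let $\eps_n \in (0,\frac12]$ satisfy $\cE(P_n^{(k)}, P^{(k)}) \leq \eps_n$ for $k = 1, \ldots, m$.
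\end{scenario}

In this scenario $\theta_n$, $\theta$, and $\bar\psi_n$ denote the vectors with components $\theta(P_n^{(k)})$, $\theta(P^{(k)})$, and $\int \psi_{P^{(k)}} \dd P_n^{(k)}$. When $P_n$ is an empirical law, $\theta_n$ is the plug-in estimator of \citet{WEG}, and $\bar\psi_n$ is a sample mean.

\subsection{Asymptotic distributions} \label{sec:asymptotic}

\begin{theorem} \label{thm:main}
Let $0 < \eps \leq \frac12$.
\begin{itemize}
\item[(a)] Upper bound: If $\cE(Q,P) \leq \eps$, then $\E \, |R(Q,P)| \leq C \eps \log^\kappa(1/\eps)$.
\item[(b)] Lower bound: There are $P$ and $Q$ with $\cE(Q,P) \leq \eps$ and $R(Q,P) \geq C^{-1} \eps \log^\kappa(1/\eps)$ almost surely.
\item[(c)] Limit laws: Under Scenario \ref{sce:general}, let $s_n > 0$ satisfy $\eps_n \log^\kappa(1/\eps_n) = o(s_n)$. Then $(\theta_n - \theta)/s_n$ converges in distribution if, and only if, $\bar\psi_n / s_n$ does, and the limits agree.
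\end{itemize}
\end{theorem}

For independent draws from a fixed law we may take $\eps_n = 2/(nq)$ and $s_n = n^{-1/2}$, so the four central limit theorems of \citet{WEG} follow from the central limit theorem for means. Since part (a) concerns one pair of variables at a time, part (c) also holds for the matrix of all pairwise coefficients of a random vector.

At the root-$n$ scale, the table error may be nearly as large as $n^{-1/2}$. The next result identifies the exact threshold. Here $m = 1$ and $P_n$ is the empirical law of the first $n$ terms of a sequence.

\begin{theorem} \label{thm:threshold}
Let $\eps_n > 0$, and suppose that $\eps_n$ is nonincreasing and $n \eps_n$ is nondecreasing for large $n$. The following are equivalent.
\begin{itemize}
\item[(a)] $\eps_n = o(n^{-1/2} \log^{-\kappa} n)$.
\item[(b)] Every strictly stationary ergodic sequence with marginal law $P$, table error $\cE(P_n,P) = O(\eps_n)$, and $\sqrt{n} \, \bar\psi_n \tod \cN(0,\sigma^2)$ satisfies $\sqrt{n} \, (\theta_n - \theta) \tod \cN(0,\sigma^2)$.
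\end{itemize}
If (a) fails, there is a counterexample to (b) in which $P$ is uniform on the unit square, so that $\theta = 0$, the variables $\psi_P(Z_i)$ are independent and identically distributed, and $\limsup_n \Pr(\theta_n > 0) > \frac34$.
\end{theorem}

For independent draws from the uniform law, the sample versions of Spearman's Rho and Kendall's Tau are asymptotically proportional. Under dependence the two thresholds separate them.

\begin{corollary} \label{cor:separation}
There is a strictly stationary ergodic sequence, with uniform marginal law on the unit square, such that $\sqrt{n} \AGC(P_n) \tod \cN(0,1)$, whereas $\sqrt{n} \AKC(P_n)$ does not converge to any nondegenerate centered normal law.
\end{corollary}

\subsection{Tests of DeLong type} \label{sec:tests}

Let $P_n$ in Scenario \ref{sce:general} be the empirical law of $n$ observations, and fix $\lambda \in \real^m$. The choice $\lambda = (1,-1)'$ compares two predictors. Define
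\begin{align*}
h_i = \sum_{k=1}^m \lambda_k \, \psi_{P^{(k)}}(X_i^{(k)}, Y_i), \qquad i = 1, \ldots, n,
\end{align*}
and define $\hat h_i$ likewise with $P_n$ in place of $P$. For a deterministic, positive semidefinite $n \times n$ matrix $W_n$, let
\begin{align} \label{eq:T}
\tilde s_n^2 = \frac{h' W_n h}{n^2}, \qquad \hat s_n^2 = \frac{\hat h' W_n \hat h}{n^2}, \qquad T_n = \frac{\lambda' (\theta_n - \theta)}{\hat s_n}.
\end{align}
The identity matrix yields the test statistics of \citet{WEG}. Blocks of ones yield a cluster robust variance estimator, and Bartlett weights yield an autocorrelation robust one. The following result reduces the validity of these tests to the corresponding statement for a sample mean.

\begin{theorem} \label{thm:test}
Suppose that $\eps_n \to 0$ and
\begin{align} \label{eq:test}
\eps_n \log^\kappa(1/\eps_n) + \left( \frac{\|W_n\| \, \eps_n}{nq} \right)^{1/2} \log^2(1/\eps_n) = o(s_n).
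\end{align}
If $\lambda' \bar\psi_n / s_n \tod \cN(0,1)$ and $\tilde s_n / s_n \to 1$ in probability, then $T_n \tod \cN(0,1)$.
\end{theorem}

For example, if $P$ is fixed, $\eps_n$ is of order $1/n$, and $s_n$ is of order $n^{-1/2}$, then \eqref{eq:test} admits Bartlett weights with any bandwidth of order $o(n/\log^4 n)$.

\section{Sampling designs} \label{sec:designs}

We now combine the general results with known limit theorems for sample means.

\subsection{Rare outcomes and clusters} \label{sec:rare}

Suppose the observations have a common law $P$, which may depend on $n$, and fall into independent clusters of size at most $\bar n$. The dependence within clusters is arbitrary. Let the $(i,j)$ entry of $W_n$ indicate whether $i$ and $j$ share a cluster. Put $n_* = nq/\bar n$ and $s_n^2 = \var(\lambda' \bar\psi_n)$.

\begin{corollary} \label{cor:rare}
If $n_* \to \infty$ and $n_* s_n / \log^2 n_* \to \infty$, then $T_n \tod \cN(0,1)$.
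\end{corollary}

For independent data $s_n^2 = \sigma^2/n$ with $\sigma^2 = \var(h_1)$, and the natural order of $\sigma^2$ is $1/q$. For instance, a single continuous predictor that is independent of the outcome has $\sigma^2 = 1/D(P) \geq 1/(3q)$ in the case of $\AGC$. When $q\sigma^2$ stays bounded away from zero, the corollary shows that the tests of \citet{WEG} are valid under the sole condition $nq \to \infty$, for all types of outcomes. This condition is necessary. Otherwise, along a subsequence, all outcomes are tied with probability bounded away from zero.

\subsection{Slowly mixing time series} \label{sec:mixing}

Let $m = 1$, and let $(Z_i)$ be strictly stationary with marginal law $P$. Let $\rho(k)$ be the maximal correlation between $(Z_i)_{i \leq 0}$ and $(Z_i)_{i \geq k}$, and let $\sigma_n^2 = \var(\sum_{i=1}^n \psi_P(Z_i))$. No rate of decay is needed in the next result.

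\begin{corollary} \label{cor:rho}
If $\rho(k) \to 0$ and $\sigma_n \to \infty$, then $n (\theta_n - \theta)/\sigma_n \tod \cN(0,1)$.
\end{corollary}

For comparison with the strong mixing literature, let $\alpha(k)$ be the strong mixing coefficient between the two single observations $Z_0$ and $Z_k$.

\begin{corollary} \label{cor:alpha}
If $\alpha(k) = o(k^{-1/2} \log^{-\kappa} k)$, then $\sqrt{n} \, \E \, |\theta_n - \theta - \bar\psi_n| \to 0$.
\end{corollary}

Hence, in this range, any root-$n$ limit law for the mean of the bounded variables $\psi_P(Z_i)$ transfers to $\theta_n$. The range includes the polynomial rates with exponent $a > 1$ mentioned in the introduction, for which the limit law of the mean is due to \citet{Ibragimov1962}.

\subsection{Long memory} \label{sec:long}

Let $(\xi_i)$ be a stationary Gaussian sequence of vectors, with $\xi_0$ standard normal. Suppose that all covariances at lag $k$ are $O(k^{-\delta})$, where $0 < \delta < 1$. Let $Z_i = G(\xi_i)$ for any measurable map $G$ into $\real^2$ with nonconstant outcome.

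\begin{corollary} \label{cor:long}
We have $\E \, |\theta_n - \theta - \bar\psi_n| = O(n^{-\delta} \log^\kappa n)$. If $\delta > \frac12$ and $\E (\xi_0 \, \psi_P(Z_0)) = 0$, then
\begin{align*}
\sqrt{n} \, (\theta_n - \theta) \tod \cN \Big( 0, \sum_{k \in \mathbb{Z}} \cov( \psi_P(Z_0), \psi_P(Z_k) ) \Big).
\end{align*}
\end{corollary}

The orthogonality condition holds by symmetry when $G$ is linear. In that case the coefficient has a root-$n$ normal limit, even though the empirical distribution function may converge only at the rate $n^{-\delta/2}$.

\section{Discussion} \label{sec:discussion}

The limit theory of $\AGC$ and $\AKC$ reduces to that of a sample mean as soon as contingency tables are estimated accurately enough, and we have determined how accurate they must be. \citet{WEG} express a mild preference for $\AGC$ because it is less sensitive to discretization of the outcome. Corollary \ref{cor:separation} adds a further reason, although the advantage is a single logarithm in the worst case.

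Our results have limits. The limit law of the linear term must be supplied separately, since second moments alone cannot imply it. The logarithms are exact for the class of all designs with a given table error, but they may be removable for a particular design, as they are for independent draws from a fixed law. We have not evaluated the table error under near epoch dependence, so we do not claim to subsume \citet{Dehling}. Finally, when the linear term vanishes, Theorem \ref{thm:main} yields a rate of convergence but no limit distribution.

\appendix
\numberwithin{equation}{section}

\section{Proofs for Section \ref{sec:population}} \label{app:population}

Fix $P$ and $L$, and write $\nu = Q - P$, $\eta = w\nu$, and $\chi(y) = \one\{y \neq y_0\}$. We use the elementary bounds
\begin{align} \label{eq:elementary}
D(P) \geq q, \qquad \int w \dd P \leq 2, \qquad |b_P(y)| \leq P(Y \neq y) \leq q \, w(y).
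\end{align}
The first holds because $\sum_y P\{y\}^r \leq P\{y_0\} = 1 - q$.

For a nonnegative quantity $S = S(Q)$ and a number $t > 0$, write $S \preceq t$ if there is a law $\pi$, not depending on $Q$, such that
\begin{align*}
S \leq C t \left( \|\eta\|_\pi^2 + 2^{-L} \right) \quad \text{for all } Q.
\end{align*}
By mixing the laws $\pi$, relations $S_i \preceq t_i$ with a common constant give $\sum_i S_i \preceq \sum_i t_i$ with the same constant. The same applies to integrals against measures that do not depend on $Q$. By the inequality of arithmetic and geometric means, we also have $\sqrt{S_1 S_2} \preceq \sqrt{t_1 t_2}$. Theorem \ref{thm:expansion} asserts that $|R(Q,P)| \preceq L^\kappa$.

Call a function \textit{admissible} if it has the form $\varphi = \int \one_{B_t} \dd\tau(t)$, where the $B_t$ are rectangles, $\tau$ is a signed measure of total variation at most $C$, and neither depends on $Q$. Sums and products of two admissible functions are admissible. By the layer cake formula, so is any fixed monotone function of $x$, or of $y$, with values in $[-1,1]$. In particular, $a_P$, $b_P$, $\chi$,
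\begin{align*}
\frac{1}{w} = q\chi + (1 - \chi), \qquad \text{and} \qquad \frac{b_P}{qw} = \chi \, b_P + (1 - \chi) \frac{b_P(y_0)}{q}
\end{align*}
are admissible. For a fixed grid $\cG$ and a rectangle $B$, the nonempty sets $A \cap B$ with $A \in \cG$ are distinct cells of another grid. The Cauchy--Schwarz inequality with respect to $|\tau|$ therefore gives
\begin{align} \label{eq:cells}
\sum_{A \in \cG} \left( \int_A \varphi \dd\eta \right)^2 \preceq 1 \quad \text{for admissible } \varphi.
\end{align}

Next we construct nested partitions. Normalize the $x$ margin of $wP$ to a probability measure, and let $\Lambda$ be its mid distribution function. For $\ell = 0, \ldots, L$, partition $[0,1]$ into $2^\ell$ dyadic intervals, half-open except for the last, and let $\cI_\ell$ consist of their preimages under $\Lambda$. These are intervals, possibly empty. For $\ell \geq 1$, each $I \in \cI_\ell$ has a sibling $I^\circ \in \cI_\ell$ with the same parent in $\cI_{\ell-1}$.

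Call $I \in \cI_L$ \textit{thick} if it has more than one point. For $x < x'$, the normalized mass of $[x,x']$ is at most $2(\Lambda(x') - \Lambda(x))$. Hence $(wP)(I \times \real) \leq 2^{2-L}$ for thick $I$, regardless of atoms. Since $|\eta| \leq wQ + wP = \eta + 2wP$, it follows that
\begin{align} \label{eq:thick}
\sum_{I \text{ thick}} |\eta|(I \times \real)^2 \leq 2 \sum_{I \in \cI_L} \eta(I \times \real)^2 + 64 \cdot 2^{-L} \preceq 1.
\end{align}
The $y$ margin of $wP$ yields partitions $\cJ_\ell$ with the same properties.

\begin{lemma} \label{lem:dyadic}
Let $\mu = \varphi\eta$ and $\mu' = \varphi'\eta$, where $\varphi$ and $\varphi'$ are admissible. Then
\begin{itemize}
\item[(a)] $\sum_x \mu(\{x\} \times \real)^2 \preceq 1$;
\item[(b)] $| \iint \sgn(x - x') \dd\mu(z) \dd\mu'(z') | \preceq L$;
\item[(c)] $| \iint \sgn(x - x') \sgn(y - y') \dd\mu(z) \dd\mu'(z') | \preceq L^2$;
\item[(d)] $M^2 \preceq L^4$.
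\end{itemize}
Parts (a) and (b) also hold with the coordinates exchanged.
\end{lemma}

\begin{proof}
For (a), use \eqref{eq:cells} for the members of $\cI_L$ that are single points, and \eqref{eq:thick} with $|\mu| \leq C|\eta|$ for the thick ones.

For (b), let $e_\ell(x,x')$ equal $\sgn(x - x')$ if $x$ and $x'$ lie in sibling members of $\cI_\ell$, and zero otherwise. Then
\begin{align*}
e_\ell(x,x') = \sum_{I \in \cI_\ell} \pm \one_I(x) \one_{I^\circ}(x'), \qquad
\Big| \sgn(x - x') - \sum_{\ell=1}^L e_\ell(x,x') \Big| \leq \sum_{I \text{ thick}} \one_I(x) \one_I(x').
\end{align*}
The integral of $e_\ell$ is at most $\sum_I |\mu(I \times \real) \, \mu'(I^\circ \times \real)|$ in absolute value. This is $\preceq 1$ by the Cauchy--Schwarz inequality and \eqref{eq:cells}. The integral of the error term is $\preceq 1$ by \eqref{eq:thick}.

For (c), define $\tilde e_j(y,y')$ from $\cJ_j$ in the same way. The sums $\sum_\ell e_\ell$ and $\sum_j \tilde e_j$ are bounded by one in absolute value. Hence their product differs from $\sgn(x - x') \sgn(y - y')$ by at most the sum of the two error terms, which \eqref{eq:thick} controls. The product consists of $L^2$ terms $e_\ell \tilde e_j$, and the integral of each is bounded in absolute value by
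\begin{align*}
\sum_{I \in \cI_\ell} \sum_{J \in \cJ_j} | \mu(I \times J) \, \mu'(I^\circ \times J^\circ) | \preceq 1.
\end{align*}

For (d), a lower half-line is a disjoint union of at most one member of each of $\cI_0, \ldots, \cI_L$ and a subset of at most one thick interval. The indicator of a rectangle is a signed sum of at most four indicators of products of lower half-lines. Therefore
\begin{align*}
\frac{M}{4} \leq \sum_{\ell,j=0}^L \max_{I \in \cI_\ell, \, J \in \cJ_j} |\eta(I \times J)| + \max_{I \text{ thick}} |\eta|(I \times \real) + \max_{J \text{ thick}} |\eta|(\real \times J).
\end{align*}
The square of each of these $(L+1)^2 + 2$ terms is $\preceq 1$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:expansion}]
As $D(P)$ can be as small as $q$, we must extract a factor $q$ from every term. We use $\nu = \eta/w$ and the identities
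\begin{align}
b_P \, \nu & = q \, \frac{b_P}{qw} \, \eta, \label{eq:id1} \\
b_\nu(y) & = q \int \left( \sgn(y - y') - \sgn(y - y_0) \right) \dd\eta(z'), \label{eq:id2} \\
\frac{\sgn(y - y')}{w(y) \, w(y')} & = q \sgn(y - y') \left( \frac{\chi(y)}{w(y')} + (1 - \chi(y)) \, \chi(y') \right). \label{eq:id3}
\end{align}
Here \eqref{eq:id2} holds because $\nu$ has total mass zero and the integrand vanishes at $y' = y_0$. In particular, for every $x$ and $y$, both $a_\nu(x)$ and $b_\nu(y)/q$ are integrals of admissible functions against $\eta$.

\textit{The denominator.} Let $V = \sum_y \nu\{y\}^2$, so that $V \leq 2$. We have $\nu\{y\} = q \, \eta\{y\}$ for $y \neq y_0$ and $\nu\{y_0\} = -q \int \chi \dd\eta$. Hence $V \preceq q^2$ by Lemma \ref{lem:dyadic}(a) and \eqref{eq:cells}. Taylor's formula gives
\begin{align*}
D(Q) - D(P) = \ell_D + R_D, \qquad \ell_D = r \int d_P \dd\nu = - r \sum_y P\{y\}^{r-1} \nu\{y\}, \qquad |R_D| \leq 3V.
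\end{align*}
Since $|\ell_D| \leq 3\sqrt{V}$, we conclude that
\begin{align} \label{eq:denominator}
\ell_D^2 \preceq q^2, \qquad |R_D| \preceq q^2, \qquad (D(Q) - D(P))^2 \preceq q^2.
\end{align}

\textit{The linear part of the numerator.} Write $N(Q) - N(P) = \ell_N + R_N$, where $\ell_N = r \int k_P \dd\nu$. We claim that
\begin{align} \label{eq:linear}
\int k_P \dd\nu = q \int \varphi \dd\eta \quad \text{for an admissible } \varphi,
\end{align}
so that $\ell_N^2 \preceq q^2$. For $\AKC$, multiply \eqref{eq:id3} by $\sgn(x - x')$, and integrate against $\eta$ in $z$ and against $wP$ in $z'$, recalling that $wP$ has mass at most two. For $\AGC$,
\begin{align*}
\int k_P \dd\nu = \int a_P b_P \dd\nu + \int a_\nu b_P \dd P + \int a_P b_\nu \dd P.
\end{align*}
The three terms have the required form by \eqref{eq:id1}, by $\int |b_P| \dd P \leq 2q$, and by \eqref{eq:id2}, respectively.

\textit{The remainder of the numerator.} For $\AKC$,
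\begin{align} \label{eq:RN_K}
R_N = \iint \sgn(x - x') \sgn(y - y') \dd\nu(z) \dd\nu(z'),
\end{align}
and $|R_N| \preceq qL^2$ by \eqref{eq:id3} and Lemma \ref{lem:dyadic}(c). For $\AGC$, expanding $N(Q) = 3 \int a_Q b_Q \dd Q$ gives
\begin{align} \label{eq:RN_G}
\frac{R_N}{3} = \int a_\nu b_P \dd\nu + \int a_P b_\nu \dd\nu + \int a_\nu b_\nu \dd Q.
\end{align}
The first term is $\preceq qL$ in absolute value by \eqref{eq:id1} and Lemma \ref{lem:dyadic}(b). So is the second, by \eqref{eq:id3} and Lemma \ref{lem:dyadic}(b) with the coordinates exchanged.

For the third term, note that the sum of $\sgn(y_1 - y_2) \sgn(y_1 - y_3)$ over the three cyclic permutations of the indices equals $1 - \one\{y_1 = y_2 = y_3\}$. Integration against $\nu \otimes \nu \otimes \nu$ gives $3 \int b_\nu^2 \dd\nu = - \sum_y \nu\{y\}^3$. Thus, by \eqref{eq:id2} and \eqref{eq:cells},
\begin{align*}
\int b_\nu^2 \dd Q \leq \int b_\nu^2 \dd P + V \preceq q^2.
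\end{align*}
The same argument in the first coordinate, with Lemma \ref{lem:dyadic}(a), gives $\int a_\nu^2 \dd Q \preceq 1$. By the Cauchy--Schwarz inequality, the third term is $\preceq q$ in absolute value. For both coefficients we have shown that $|R_N| \preceq qL^\kappa$.

\textit{The ratio.} Put $\Delta = \theta(Q) - \theta(P)$ and
\begin{align*}
u = \frac{D(Q) - D(P)}{D(P)}, \qquad \ell = \frac{\ell_N - \theta(P) \, \ell_D}{D(P)} = \int \psi_P \dd Q, \qquad R' = \frac{R_N - \theta(P) R_D}{D(P)}.
\end{align*}
As $D(P) \geq q$, the bounds above give $u^2 \preceq 1$, $\ell^2 \preceq 1$, and $|R'| \preceq L^\kappa$. The identity $N(Q) = \theta(Q) D(Q)$, which also holds when $D(Q) = 0$, gives $(1 + u) \Delta = \ell + R'$. If $|u| \leq \frac12$, then $|u\Delta| \leq 2|u\ell| + |R'|$. Otherwise $|u\Delta| \leq 2|u| \leq 4u^2$. In either case,
\begin{align*}
|R(Q,P)| = |R' - u\Delta| \leq 2|R'| + 2|u\ell| + 4u^2 \preceq L^\kappa,
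\end{align*}
as claimed.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stability}]
By \eqref{eq:elementary} we have $|k_P| \leq 4qw$ and $0 \leq d_P \leq 2qw$, which proves (a). Part (c) is Lemma \ref{lem:dyadic}(d).

For (b), let $M \leq \frac12$. Every admissible $\varphi$ satisfies $|\int \varphi \dd\eta| \leq CM$. Consequently,
\begin{align*}
|a_\nu| \leq CM, \quad |b_\nu| \leq CMq, \quad |\nu\{y\}| \leq 2Mq, \quad |b_Q(y)| \leq Q(Y \neq y) \leq 2q \, w(y), \quad \int w \dd Q \leq 3.
\end{align*}
Furthermore, for admissible $\varphi$,
\begin{align} \label{eq:signbound}
\left| \int \varphi(z') \sgn(y - y') \dd\nu(z') \right| \leq CMq \, w(y).
\end{align}
For $y \neq y_0$ this follows from $\nu = \eta/w$. For $y = y_0$ the integrand vanishes at $y' = y_0$, so $\nu$ can be replaced by $q\eta$.

We claim that $|k_Q - k_P| \leq CMqw$. For $\AKC$ this is a case of \eqref{eq:signbound}. For $\AGC$,
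\begin{align*}
k_Q(z) - k_P(z) = {} & a_\nu(x) \, b_Q(y) + a_P(x) \, b_\nu(y) + \int \sgn(x' - x) \, b_\nu(y') \dd Q(z') + \int a_\nu(x') \sgn(y' - y) \dd Q(z') \\
& + \int \sgn(x' - x) \, b_P(y') \dd\nu(z') + \int a_P(x') \sgn(y' - y) \dd\nu(z').
\end{align*}
The first four terms are covered by the bounds listed above, the fifth by \eqref{eq:id1}, and the sixth by \eqref{eq:signbound}.

Also $|d_Q - d_P| \leq 4Mq$ and $|\int d_P \dd\nu| \leq 2Mq$, while $|\int k_P \dd\nu| \leq CMq$ by \eqref{eq:linear}. Writing $N(Q) - N(P) = \int (k_Q - k_P) \dd Q + \int k_P \dd\nu$, and likewise for $D$, we find that both differences are at most $CMq$ in absolute value. For small $M$ it follows that $D(Q) \geq D(P)/2$, that $|D(P)/D(Q) - 1| \leq CM$, and that $|\theta(Q) - \theta(P)| \leq CM$. Substitution in \eqref{eq:psi} proves (b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:waves}]
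For functions on $[0,\frac12]$, define the antisymmetric form
\begin{align*}
\beta(g,h) = \iint \sgn(x - x') \, g(x) \, h(x') \dd x \dd x'.
\end{align*}
As $u_s$ and $v_s$ integrate to zero, orthogonality gives
\begin{align*}
\beta(v_s,u_s) = 2 \int_0^{1/2} v_s(x) \int_0^x u_s(x') \dd x' \dd x = 2 \sum_{k=1}^K \frac{1}{4} \cdot \frac{1}{4\pi k} = \frac{H_K}{8\pi}.
\end{align*}

Let $\nu = cfP$ and $Q = P + \nu$. Under reflection in the center of the square, $\psi_P$ is even and $f$ is odd, so the linear term vanishes. Since $D(Q) = 1$, we have $\theta(Q) = R_N$. The measure $\nu$ gives mass zero to each of its two supporting squares. Hence pairs $(z,z')$ from different squares contribute nothing to the double integrals below, and by reflection the two squares contribute equally.

For $\AKC$, each square contributes $2c^2 \beta(v_s,u_s) \, \beta(v_t,u_t) = c^2 H_K^2/(32\pi^2)$ to \eqref{eq:RN_K}. For $\AGC$, the $y$ margin of $\nu$ vanishes, so $b_\nu = 0$, and \eqref{eq:RN_G} reduces to
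\begin{align*}
R_N = 3 \iint \sgn(x - x') (2y - 1) \dd\nu(z) \dd\nu(z').
\end{align*}
On the lower square, $\int f \dd y = u_s/2$ and $\int (2y - 1) f \dd y = -u_s/4 + v_s/8$. Therefore $R_N = 6c^2 \beta(v_s,u_s)/16 = 3c^2 H_K/(64\pi)$. This proves (a).

On the lower square, $f$ is the real part of
\begin{align*}
\sum_{k=1}^K e^{4\pi i k s} \, e^{4\pi i k x} \left( 1 - i \sgn(y - \tfrac14) \right) \qquad \text{or} \qquad \sum_{k,l=1}^K e^{4\pi i (ks - lt)} \, e^{4\pi i (kx - ly)},
\end{align*}
respectively. The factors that depend on $\omega$ are centered and orthonormal. The factors that depend on $z$ are orthogonal on this square, with squared norms at most $\frac12$. By Bessel's inequality, the integral of $gf$ over the square has second moment at most half the integral of $g^2$ over the square. The same holds on the upper square, and (b) follows from $(a + b)^2 \leq 2a^2 + 2b^2$.
\end{proof}

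\section{Proofs for Sections \ref{sec:sample} and \ref{sec:designs}} \label{app:sample}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Fubini's theorem, $\E \|w(Q - P)\|_\pi^2 \leq \cE(Q,P)$ for every deterministic $\pi$. Theorem \ref{thm:expansion} with $L = \lceil \log_2(1/\eps) \rceil$ gives (a). Part (c) follows from (a) and Slutsky's lemma.

For (b), take $Q = (1 + cf_{K,\omega})P$ from Example \ref{ex:waves}, with $\omega$ uniform, $c = \sqrt{\eps}/2$, and $K = \lfloor \eps^{-1/4} \rfloor$. By Proposition \ref{prop:waves}, $\cE(Q,P) \leq c^2$ and $R(Q,P) = \gamma c^2 H_K^\kappa$. Finally, $H_K \geq \log(K + 1) \geq \frac14 \log(1/\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
The monotonicity assumption gives $1/n = O(\eps_n)$, so (a) implies (b) by Theorem \ref{thm:main}(c). Suppose that (a) fails, and let $P$ be uniform on the unit square.

\textit{Construction.} Choose integers $n_j$ with $n_{j+1} \geq n_j^{10}$ such that $\eps_{n_j} n_j^{1/2} \log^\kappa n_j$ is bounded away from zero. Put $K_j = \lfloor n_j^{1/10} \rfloor$, and define $c_j > 0$ by
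\begin{align} \label{eq:cj}
\gamma \, c_j^2 H_{K_j}^\kappa = n_j^{-1/2}.
\end{align}
Then $c_j^2$ is of exact order $n_j^{-1/2} \log^{-\kappa} n_j$. Hence $c_j^2 = O(\eps_{n_j})$ and $c_j K_j^2 = O(n_j^{-1/20})$. Taking $n_1$ large, we ensure that $\sum_j 2 c_j K_j^2 \leq 1$, that $c_{j+1}^2 \leq c_j^2/2$, and that $n_{j+1} c_{j+1}^2 \geq 2 n_j c_j^2$.

Independently for each $j$, let $(\omega_{j,i})_{i \in \mathbb{Z}}$ be a stationary Markov chain on $[0,1]^2$. At each step it is redrawn from the uniform law with probability $p_j = 1/(10 n_j)$, and otherwise it stays put. Given all the chains, let the $Z_i$ be independent with densities
\begin{align*}
1 + \sum_j c_j f_{K_j, \omega_{j,i}} \in [0,2].
\end{align*}
The sequence $(Z_i)$ is stationary, and its marginal law is $P$ by Proposition \ref{prop:waves}(b). It is a factor of the product of the chains and an independent sequence of uniform variables. All these components are mixing, so their product is mixing and $(Z_i)$ is ergodic.

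As $\psi_P$ is even and the perturbations are odd, the conditional law of $\psi_P(Z_i)$ equals its law under $P$. Thus the $\psi_P(Z_i)$ are independent, identically distributed, and independent of the chains. Their variance is $\sigma^2 = r^2/9 \leq 1$.

\textit{The table error.} Write
\begin{align*}
P_n - P = \zeta_n + \sum_j \nu_{j,n}, \qquad \nu_{j,n} = \frac{c_j}{n} \sum_{i=1}^n f_{K_j,\omega_{j,i}} \, P.
\end{align*}
Let $g$ be bounded. Given the chains, $\int g \dd\zeta_n$ is centered with variance at most $(2/n) \int g^2 \dd P$. The variables $\int g \dd\nu_{j,n}$ are centered and independent across $j$. Any function of chain $j$ has autocovariance at lag $k$ equal to $(1 - p_j)^{|k|}$ times its variance. Hence Proposition \ref{prop:waves}(b) gives
\begin{align} \label{eq:variance}
\E \left( \int g \dd(P_n - P) \right)^2 \leq C \Big( \frac1n + \sum_j c_j^2 \min \Big( 1, \frac{n_j}{n} \Big) \Big) \int g^2 \dd P.
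\end{align}
For $n_J \leq n < n_{J+1}$, the sum over $j$ is at most
\begin{align*}
2 c_J^2 \frac{n_J}{n} + 2 c_{J+1}^2 = O \Big( \frac{n_J \, \eps_{n_J}}{n} + \eps_{n_{J+1}} \Big) = O(\eps_n),
\end{align*}
by the two monotonicity assumptions. Applying \eqref{eq:variance} to the indicators of the cells of a grid yields $\cE(P_n,P) = O(\eps_n)$.

\textit{Failure of the limit law.} Let $n = n_j$, and let $B_j$ be the event that chain $j$ is not redrawn at times $2, \ldots, n$. Then $\Pr(B_j) \geq \frac{9}{10}$. We condition on $B_j$ and on $\omega_{j,1} = \omega$; all estimates below are uniform in $\omega$. Put $Q_j = (1 + c_j f_{K_j,\omega}) P$. By Proposition \ref{prop:waves}(a) and \eqref{eq:cj}, $\theta(Q_j) = n^{-1/2}$.

Conditionally, $P_n - Q_j = \zeta_n + \sum_{l \neq j} \nu_{l,n}$. The argument for \eqref{eq:variance}, with term $j$ omitted, gives
\begin{align} \label{eq:conditional}
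\E \Big[ \Big( \int g \dd(P_n - Q_j) \Big)^2 \,\Big|\, B_j, \omega \Big] \leq C \Big( \frac{n_{j-1}^{1/2}}{n} + n_{j+1}^{-1/2} \Big) \int g^2 \dd P \leq C n^{-19/20} \int g^2 \dd P.
\end{align}
The outcome is continuous under $Q_j$, so the conditional table error of $P_n$ relative to $Q_j$ is $O(n^{-19/20})$. By Theorem \ref{thm:main}(a), $R(P_n,Q_j) = o(n^{-1/2})$ in conditional mean.

Now take $g = \psi_{Q_j} - \psi_P$. Then $\int g \dd Q_j = 0$, and $\sup |g| = O(n^{-1/20})$ by Proposition \ref{prop:stability}(b). By \eqref{eq:conditional}, the conditional second moment of $\int g \dd P_n$ is $O(n^{-21/20})$. Consequently, given $B_j$,
\begin{align*}
\sqrt{n} \, \theta_n = \sqrt{n} \Big( \theta(Q_j) + \bar\psi_n + \int g \dd P_n + R(P_n,Q_j) \Big) \tod \cN(1,\sigma^2)
\end{align*}
as $j \to \infty$. With $\Phi$ the standard normal distribution function, $\liminf_j \Pr(\theta_{n_j} > 0) \geq \frac{9}{10} \Phi(1) > \frac34$. This contradicts (b), which would force the limit $\frac12$.
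\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:separation}]
Take the counterexample from Theorem \ref{thm:threshold} for $\AKC$, with $\eps_n = n^{-1/2} \log^{-2} n$ for large $n$. This rate satisfies condition (a) for $\AGC$. The influence function of $\AGC$ is $\frac32$ times that of $\AKC$, so its values are independent and identically distributed, with variance one. Hence $\sqrt{n} \AGC(P_n) \tod \cN(0,1)$, while $\limsup_n \Pr(\AKC(P_n) > 0) > \frac34$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
Let $M_n = \max_k M(P_n^{(k)}, P^{(k)})$. Proposition \ref{prop:stability}(c) with $L = \lceil \log_2(1/\eps_n) \rceil$ shows that $\E M_n^2 = O(\eps_n \log^4(1/\eps_n))$, which tends to zero. Thus, with probability tending to one, Proposition \ref{prop:stability}(b) applies, and $\int w^2 \dd P_n \leq q^{-1} \int w \dd P_n \leq 3/q$. On this event, the triangle inequality for the seminorm induced by $W_n$ gives
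\begin{align*}
|\hat s_n - \tilde s_n| \leq \frac{\|W_n\|^{1/2}}{n} \, \|\hat h - h\|_2 \leq C \, \|\lambda\|_1 \, M_n \left( \frac{\|W_n\|}{nq} \right)^{1/2}.
\end{align*}
By \eqref{eq:test}, $\hat s_n / s_n \to 1$ in probability. Theorem \ref{thm:main}(a) and Slutsky's lemma complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rare}]
Both $\|\Gamma_n\|$ and $\|W_n\|$ are at most $\bar n$. By \eqref{eq:maxcor} we may take $\eps_n = 2/n_*$, and then \eqref{eq:test} holds. Let $U_l$ be the sum of $h_i/n$ over cluster $l$. These variables are independent and centered, and $|U_l| \leq C \|\lambda\|_1 / n_* = o(s_n)$ by Proposition \ref{prop:stability}(a). Lindeberg's theorem gives $\sum_l U_l / s_n \tod \cN(0,1)$. Finally, $\tilde s_n^2 = \sum_l U_l^2$ has mean $s_n^2$ and variance $O(s_n^2/n_*^2) = o(s_n^4)$. Theorem \ref{thm:test} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rho}]
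We use the following theorem of \citet{Ibragimov1975}. For a centered, bounded, strictly stationary sequence with $\rho(k) \to 0$ and partial sum variances $\sigma_n^2 \to \infty$, the ratio $\sigma_n^2/n$ is slowly varying and the standardized sums are asymptotically standard normal. Hence $s_n = \sigma_n/n$ exceeds $n^{-3/5}$ for large $n$. By Theorem \ref{thm:main}(c), it suffices to show that $\cE(P_n,P) = O(n^{-2/3})$.

Choose $d$ with $2(1 + \rho(d)) \leq 2^{4/3}$. Let $v(n)$ be the supremum of the standard deviation of $\sum_{i=1}^n g(Z_{id})$ over all $g$ with $\int g^2 \dd P \leq 1$. Splitting a sum into halves gives $v(2n)^2 \leq 2^{4/3} v(n)^2$. Binary expansion and the triangle inequality then give $v(n) \leq C n^{2/3}$. The full sum consists of at most $d$ thinned sums of this kind, so
\begin{align*}
\var \Big( \sum_{i=1}^n g(Z_i) \Big) \leq C d^2 n^{4/3} \int g^2 \dd P.
\end{align*}
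Take $g = w\one_A$ and sum over the cells of a grid.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:alpha}]
We use random signs, as in \citet{Rio}. For a grid $\cG$, let $g = \sum_{A \in \cG} \pm w \one_A$ with independent fair signs. Then $\sum_A \var(\int_A w \dd P_n)$ is the average of $\var(\int g \dd P_n)$ over the signs. For fixed signs $|g| \leq 1/q$, so the covariance inequality of \citet{Ibragimov1962} gives $|\cov(g(Z_0), g(Z_k))| \leq 4\alpha(k)/q^2$. Hence
\begin{align*}
\cE(P_n,P) \leq \frac{1}{nq^2} \Big( 1 + 8 \sum_{k=1}^{n-1} \alpha(k) \Big) = o(n^{-1/2} \log^{-\kappa} n),
\end{align*}
and Theorem \ref{thm:main}(a) applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:long}]
The maximal correlation between jointly Gaussian vectors equals their largest canonical correlation \citep{Kolmogorov}. Hence $\|\Gamma_n\| = O(n^{1-\delta})$, and the first claim follows from \eqref{eq:maxcor} and Theorem \ref{thm:main}(a).

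By \citet[Theorem 4]{Arcones}, if the covariances of a stationary Gaussian vector sequence are square summable, then the mean of any square integrable function of Hermite rank at least two obeys the root-$n$ central limit theorem, with the sum of its autocovariances as limit variance. This applies to $\psi_P \circ G$ under the stated conditions. Since $n^{-\delta} \log^\kappa n = o(n^{-1/2})$, the second claim follows.
\end{proof}

\end{document}
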